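# Accelerating Strongly Convex Distributed Learning with a Near-Optimal Fixed Update Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the link of a parameter server is the bottleneck, workers must take turns to update the model. The usual choice is round-robin, which minimizes the worst-case staleness. We determine, up to one logarithmic factor, how fast training can converge under the best order. The setting is plain asynchronous gradient descent with a constant learning rate, an order fixed in advance, and one smooth, strongly convex loss with condition number $\kappa\ge4$. There are $N$ available workers, each needing $\tau\le N$ link slots between its updates. With exact gradients, round-robin needs $\Theta(\kappa\tau)$ updates per constant-factor reduction of the error, even on the best subset of workers. We prove that the optimum over all fixed orders, asymptotically in the accuracy and for worst-case dimension, is $\kappa\sqrt\tau+\tau\sqrt\kappa+\kappa\tau^2/N$, up to constants and a factor $\log(2\tau)$ in the first term. The order that attains it deliberately makes most gradients much staler than necessary. The lower bound rests on a nonlinear instability: no fixed order guarantees convergence on $L$-smooth losses once the learning rate exceeds $C/(L\sqrt\tau)$.**

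***Index Terms*—Distributed Machine Learning, Update Order, Staleness, Acceleration, Lower Bounds**

## I. Introduction

In a parameter server system, workers repeatedly pull the model, compute a gradient and push it back. All of this traffic crosses the server's link. To remove contention there, Zhang et al. [1], extending [2], proposed *Round-Robin Synchronous Parallel* (R²SP). It spaces the updates evenly in time, and it serves the workers in a fixed cyclic order. The spacing provides hardware efficiency. The order is meant to protect statistical efficiency, by minimizing the number of updates that a worker can miss.

Staleness, however, is only a proxy for convergence speed. Once a coordinator dictates whose turn comes next, the underlying question is which order trains the model fastest.

In this paper, we answer this question for smooth, strongly convex losses and a constant learning rate. The update rule is left untouched: every gradient that reaches the server is applied once, with the same weight and without momentum. We choose only the order and the learning rate. Suppose that there are $N$ workers, and that a worker's consecutive updates must be at least $\tau$ slots apart. With exact gradients and condition number $\kappa\ge4$, we show that the best fixed order needs asymptotically

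$$\kappa\sqrt\tau+\tau\sqrt\kappa+\kappa\tau^2/N \tag{1}$$

updates per constant-factor reduction of the worst-case error, up to constants and a factor $\log(2\tau)$ in the first term. This has three consequences.

First, the cost of delay need not be linear. For $\kappa\ge\tau$ and $N\ge\tau^{3/2}$, the order alone reduces it from $\tau$ to $\sqrt\tau\log(2\tau)$, and no fixed order gets below $\sqrt\tau$.

Second, the order can replace momentum. For $\tau\ge\kappa\log^2(2\tau)$ and $N\ge\tau\sqrt\kappa$, it attains $\Theta(\tau\sqrt\kappa)$, which is optimal even among accelerated methods with delayed gradients [3].

Third, minimizing the worst-case staleness is the wrong objective in this setting. An order can beat the best round-robin by a large factor $m$ only if some gradients have staleness $\Omega(m\tau)$.

## II. Research Background

### A. Coordinated Training over a Bottleneck Link

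The link carries one update per slot, so the number of updates measures time. A *fixed order* is a sequence $i_1,i_2,\ldots$ in $\{1,\ldots,N\}$, chosen before training. It need not use every worker. All workers start from $x_0$. In slot $k$, worker $i_k$ pushes its gradient and pulls the resulting model:

$$x_k=x_{k-1}-\eta\big(\nabla f(x_{r(k)})+\xi_k\big). \tag{2}$$

Here $\eta>0$ is the learning rate, and $r(k)$ is the previous slot of worker $i_k$, or $0$ if there is none. The staleness of the update is $k-r(k)-1$.

Pulling, computing and pushing take $\tau$ slots, where $1\le\tau\le N$. An order is therefore *feasible* if $k-r(k)\ge\tau$ whenever $r(k)>0$. The link is a severe bottleneck when $N\gg\tau$.

**Assumption 1. (Common Loss)** *All workers share one $L$-smooth, $\mu$-strongly convex loss $f$, with minimizer $x^*$ and minimum $f^*$. We write $\kappa=L/\mu$ and assume $\kappa\ge4$.*

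**Assumption 2. (Sampling Noise)** *Given $\xi_1,\ldots,\xi_{k-1}$, the noise $\xi_k$ has mean zero and second moment at most $\sigma^2$.*

To compare orders, take $\sigma=0$. Let $\mathrm{err}(K)$ be the supremum of $|x_K-x^*|/|x_0-x^*|$ over all finite dimensions, all losses satisfying Assumption 1, and all $x_0\ne x^*$. The *time constant* of an order and a learning rate is

$$\mathcal T=\inf\{u>0:\ \sup_K e^{K/u}\,\mathrm{err}(K)<\infty\},\qquad \inf\emptyset=\infty.$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Prior Results and Their Limitations

For a constant delay $\tau$, Arjevani et al. [3] proved the rate $O(\kappa\tau)$ on quadratics, and Stich and Karimireddy [4] extended it to general losses. Later analyses allow arbitrary delays, and depend on the average delay or the number of workers [5], [6], [7]. These works take the order as given. When every delay is at least $\tau$, their guarantees lose at least a factor of order $\tau$.

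Changing the update rule gives more. The rate $\Theta(\tau\sqrt\kappa)$ is optimal for linear-span methods, and Nesterov's method attains it by idling between steps [3]. Gürbüzbalaban et al. [8] obtain acceleration with a momentum term matched to the delay. Without delays, varying the learning rate also accelerates gradient descent [9]. None of these works addresses the choice of order in (2).

Closest to our construction, Mitliagkas et al. [10] showed that independent, geometrically distributed staleness makes the *expected* update a heavy-ball step. We owe the idea of staleness as momentum to them. Their identity does not control the actual trajectory, which for a non-quadratic loss need not follow its mean. It also uses delays down to zero, which are infeasible here.

## III. Motivation

This section gives intuition only; the proofs do not rely on it.

Under round-robin, the server moves for at least $\tau$ slots before it sees the effect of a step. Stability then limits the learning rate to about $1/(L\tau)$.

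Suppose instead that the staleness is spread geometrically over about $m\tau$ slots. The gradients applied in a stretch of $\tau$ slots then form a moving average of the past, which acts as momentum. Delayed momentum alone is unstable. A share of order $1/m$ of recent gradients damps it, much like the gradient correction in Nesterov's method [11]. This suggests a learning rate of order $m/(L\tau)$.

The obstacle is that the server never applies an average. It applies one gradient at a time, and some worker pulls each intermediate model. The resulting jitter enters later gradients and returns to the model. We show that a well-mixed order controls this feedback up to $m\approx\sqrt\tau/\log\tau$, and that no fixed order controls it beyond $m\approx\sqrt\tau$.

## IV. Mixed-Staleness Synchronization

We now present the *Mixed-Staleness Parallel* (MSP) order.

### A. MSP Design

Let $P$ be the power of two with $\tau\le P<2\tau$, and let $\ell=\log_2(2P)$. Divide time into blocks of $P$ slots. Slot $k=(t-1)P+j+1$ is written $(t,j)$, with $t\ge1$ and $0\le j<P$.

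*1) Mix the Positions:* Let $\pi(j)$ reverse the $\log_2P$ binary digits of $j$, as in the van der Corput sequence. Fix integer *lags* $d_0,\ldots,d_{P-1}\ge2$. Slot $(t,j)$ goes to the worker that used slot $(t-d_j,\pi(j))$, or to a new worker if $t\le d_j$.

Each slot has exactly one successor, so this defines an order on $\sum_jd_j$ workers. It is feasible because $d_jP+j-\pi(j)>P$.

*2) Mix the Lags:* Given $m\ge2$ and $p\in[0,1/2]$, put $\alpha=1/m$. The target law of a lag has generating function

$$H(\zeta)=\zeta^2\Big[p+\frac{(1-p)\alpha}{1-(1-\alpha)\zeta}\Big].$$

Thus a lag equals $2$ with probability $p$, and is otherwise $2$ plus a geometric variable. The lags are chosen once and reused in every block.

### B. Convergence Analysis

From now on, $s$ and $s'$ range over $\{1,2,4,\ldots,P\}$. On $\mathbb C^P$, let $E_s$ average over aligned dyadic intervals of length $s$, and let $(\Pi y)_j=y_{\pi(j)}$. The matrix

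$$M(\zeta)=\mathrm{diag}(\zeta^{d_j})\,\Pi-H(\zeta)E_P$$

measures how far the order is from ideal averaging.

**Lemma 1. (Well-Mixed Lags)** *Let $2\le m\le P$, $\rho=e^{\alpha/8}$ and $\beta_s=1+\sqrt\ell\,(s/P)^{1/4}$. With probability at least $1/2$, independent lags drawn from $H$ satisfy $\sum_je^{\alpha d_j/2}\le CP$ and, for all $s,s'$,*

$$\sup_{|\zeta|\le\rho}\|E_sM(\zeta)E_{s'}\|\le C\beta_{s'}\sqrt{P/(ss')}. \tag{3}$$

Randomness serves only to show that good lags exist. Any such choice gives one deterministic order that works for every loss.

**Theorem 1. (Convergence of MSP)** *There are absolute constants $A\ge1$ and $\delta\in(0,1)$ with the following property. Let*

$$2A\le m\le\min\{\sqrt\kappa,\ \delta\sqrt P/\ell\},\qquad p=A/m,$$

*and fix lags satisfying the conclusions of Lemma 1. Then MSP uses at most $CmP$ workers. Under Assumptions 1 and 2, for every $0<\eta\le\delta m/(LP)$ and $T\ge1$,*

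$$\frac1P\sum_{j=0}^{P-1}\mathbb Ef(x_{T,j})-f^*\le\frac{CP}{\eta}\,|x_0-x^*|^2e^{-c\eta\mu PT}+C\eta\kappa\sigma^2. \tag{4}$$

The exponent and the noise floor have the same form as in the textbook bound for sequential SGD. The admissible learning rate exceeds the usual $1/(L\tau)$ by a factor of order $m$. When no such $m$ is available, we use the following standard fact (compare [4]).

**Lemma 2. (Round-Robin)** *Round-robin on $\tau$ workers with $\eta=1/(4L\tau)$ has $\mathcal T\le8\kappa\tau$.*

The proofs are in Appendices A–C.

## V. Implementation

The coordinator keeps $P$ first-in-first-out queues of worker identifiers. Workers and server behave exactly as in (2).

**Algorithm 1** Workflow of the MSP Coordinator

```
place d_j distinct workers in queue j, for j = 0, ..., P-1
for t = 1, 2, ... do
    for j = 0, ..., P-1 do
        remove the worker at the head of queue j
        let it push its gradient and pull the new model
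        append it to queue π(j)
```

The link still carries one push and one pull per slot, so the even spacing of R²SP is preserved.

## VI. Optimality

### A. Limits of Every Fixed Order

Quadratic losses account for the last two terms of (1).

**Lemma 3. (Quadratic Limits)** *For every feasible order, $\eta>0$ and $K\ge1$, with $n=\lceil K/\tau\rceil$:*

1. *$\mathrm{err}(K)\ge\exp(-C\eta\mu K)$;*
2. *$\mathrm{err}(K)\ge\exp(-2n/\sqrt{\kappa-1})$;*
3. *if $\eta(L-\mu)\ge64N/\tau^2$, then $\mathrm{err}(K)\ge\frac13\exp(0.09K/N-2n/\sqrt{\kappa-1})$.*

Part 2 is the bound of [3] in our setting. The first term of (1) comes from a different mechanism.

**Theorem 2. (Square-Root Barrier)** *There is an absolute constant $C_1$ such that, for $\kappa\ge4$, every feasible fixed order on any number of workers satisfies*

$$\liminf_{K\to\infty}\mathrm{err}(K)>0\qquad\text{whenever}\qquad\eta\ge\frac{C_1}{L\sqrt\tau}.$$

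The proofs are in Appendices C and D.

### B. The Best Fixed Order

**Theorem 3. (Optimal Time Constant)** *Let $N\ge\tau\ge1$ and $\kappa\ge4$. The infimum $\mathcal T^*$ of the time constant, over all feasible fixed orders and constant learning rates, satisfies*

$$c\Big(\kappa\sqrt\tau+\tau\sqrt\kappa+\frac{\kappa\tau^2}N\Big)\le\mathcal T^*\le C\Big(\kappa\sqrt\tau\log(2\tau)+\tau\sqrt\kappa+\frac{\kappa\tau^2}N\Big).$$

*Proof.* For the upper bound, let $m=\min\{\sqrt\kappa,\ \delta\sqrt P/\ell,\ N/(CP)\}$, with $C$ taken from the worker count in Theorem 1. It suffices to attain $\mathcal T=O(\kappa P/m)$. If $m<2A$, Lemma 2 does so. Otherwise apply (4) with $\sigma=0$ and $\eta=\delta m/(LP)$. Each $|x_{T,j}-x^*|^2$ is at most $2P/\mu$ times the left side of (4), so $\mathcal T\le C/(\eta\mu)=O(\kappa P/m)$.

For the lower bound, suppose that $\mathcal T<\infty$. Parts 1 and 2 of Lemma 3 give $\mathcal T\ge c/(\eta\mu)$ and $\mathcal T\ge c\tau\sqrt\kappa$. Theorem 2 forces $\eta<C_1/(L\sqrt\tau)$, so $\mathcal T\ge c\kappa\sqrt\tau$.

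If $0.09/N\le2/(\tau\sqrt{\kappa-1})$, then $\kappa\tau^2/N\le C\tau\sqrt\kappa$ and we are done. Otherwise part 3 forces $\eta(L-\mu)<64N/\tau^2$, so $\mathcal T\ge c\kappa\tau^2/N$. ∎

Round-robin on $n$ workers is feasible with $\tau=N=n$. By Lemma 2 and Theorem 3, its best time constant is $\Theta(\kappa n)$. Extra workers therefore slow round-robin down, whereas they speed the best order up. For $N\le\tau\min\{\sqrt\kappa,\sqrt\tau/\log(2\tau)\}$, the best order beats round-robin on all $N$ workers by a factor $\Theta((N/\tau)^2)$.

Finally, an order whose staleness is always below $S$ uses at most $S$ workers, since every first update occurs by slot $S$. It therefore has $\mathcal T\ge c\kappa\tau^2/S$. This proves the third consequence stated in Section I.

## VII. Conclusion

In this work, we determined, up to one logarithm, the best linear rate that a fixed update order can give constant-step asynchronous gradient descent on smooth, strongly convex losses. The gain over the best round-robin is $\min\{N/\tau,\sqrt\tau,\sqrt\kappa\}$ up to that logarithm, and it requires increasing the staleness.

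The optimality statement concerns exact gradients; under noise we prove only (4). Our constants are not optimized, and we report no experiments. The best randomized or data-dependent order, and the case of heterogeneous losses, are left open.

## References

[1] J. Zhang, C. Chen, Z. Gan, W. Wang, B. Li, and M. Guo, "Mitigating server-side communication bottlenecks in distributed learning with round-robin participant coordination," *IEEE Trans. Netw.*, doi:10.1109/TON.2025.3644644.

[2] C. Chen, W. Wang, and B. Li, "Round-robin synchronization: Mitigating communication bottlenecks in parameter servers," in *IEEE INFOCOM*, 2019.

[3] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *ALT*, 2020.

[4] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, vol. 21, 2020.

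[5] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *NeurIPS*, 2022.

[6] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *NeurIPS*, 2022.

[7] "Delay-independent constant stepsizes suffice for pure asynchronous SGD," *arXiv:2612.47628*.

[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," *arXiv:2610.37444*, 2026.

[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, 2025.

[10] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *arXiv:1605.09774*, 2016.

[11] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, 2022.

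[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[15] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," *arXiv:2307.11291*, 2023.

## Appendix A: Proof of Lemma 1

Since $(1-\alpha)\rho\le e^{-7\alpha/8}$ and $\alpha\le1/2$, we have

$$\Big|\frac{\alpha}{1-(1-\alpha)\zeta}\Big|\le2\quad\text{and}\quad|H(\zeta)|\le3\qquad\text{for }|\zeta|\le\rho. \tag{5}$$

Split $M=H\cdot(\Pi-E_P)+\mathrm{diag}(\zeta^{d_j}-H)\Pi$. For dyadic intervals $I$ and $J$ of lengths $s$ and $s'$, call $I\cap\pi^{-1}(J)$ a *cell*.

*First term.* The matrix $\Pi-E_P=\Pi(1-E_P)$ has norm at most $1$, which suffices when $ss'\le P$. When $ss'>P$, the conditions $j\in I$ and $\pi(j)\in J$ fix disjoint sets of binary digits. Every cell then has size $ss'/P$, so $E_s(\Pi-E_P)E_{s'}=0$.

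*Second term.* Take orthonormal vectors indexed by the cells, and let $\mathbf e(j)$ be the vector of the cell containing $j$. In the bases $\mathbf 1_I/\sqrt s$ and $\mathbf 1_J/\sqrt{s'}$, the Frobenius norm of $E_s\,\mathrm{diag}(\zeta^{d_j}-H)\Pi E_{s'}$ equals $(ss')^{-1/2}|\sum_j(\zeta^{d_j}-H)\mathbf e(j)|$. It thus suffices to bound

$$Y=\max_{s,s'}\ \sup_{|\zeta|\le\rho}\ \beta_{s'}^{-1}\Big|\sum_j\big(\zeta^{d_j}-H(\zeta)\big)\mathbf e(j)\Big|$$

by $C\sqrt P$. By symmetrization, $\mathbb EY\le2\mathbb EY'$, where $Y'$ has $\varepsilon_j\zeta^{d_j}$ in place of $\zeta^{d_j}-H(\zeta)$ and the $\varepsilon_j$ are independent uniform signs.

Condition on the lags. Put $Q=\sum_je^{\alpha d_j/2}=\sum_j\rho^{4d_j}\ge P$ and $d^*=\max_jd_j$. By the maximum principle and Bernstein's inequality for polynomials, the supremum over $\zeta$ is at most twice the maximum over $8d^*$ equally spaced points of $|\zeta|=\rho$.

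Fix one such point and one pair $(s,s')$. The quantity $\beta_{s'}^{-1}|\sum_j\varepsilon_j\zeta^{d_j}\mathbf e(j)|$ is convex in $\varepsilon$ and has mean at most $\sqrt Q$. A cell has at most $s'$ elements, so by Cauchy–Schwarz the Lipschitz constant is at most

$$\beta_{s'}^{-1}\max_{\text{cell}}\Big(\sum_{j\in\text{cell}}\rho^{2d_j}\Big)^{1/2}\le\beta_{s'}^{-1}(s'Q)^{1/4}\le\sqrt{Q/\ell}.$$

A convex $\Lambda$-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $e^{-u^2/(8\Lambda^2)}$ [12, Thm. 6.10]. Taking the maximum over $8d^*\ell^2$ choices gives

$$\mathbb E_\varepsilon Y'\le C\sqrt Q\,\big(1+\log(8d^*\ell^2)/\ell\big)^{1/2}.$$

Now $\mathbb EQ\le Pe^\alpha\alpha/(1-e^{-\alpha/2})\le CP$ and $\mathbb Ed^*\le P(m+2)\le2P^2$. Cauchy–Schwarz and Jensen's inequality give $\mathbb EY\le C\sqrt P$. By Markov's inequality, $Q\le4\mathbb EQ$ and $Y\le4\mathbb EY$ hold together with probability at least $1/2$. ∎

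## Appendix B: Proof of Theorem 1

The worker count follows from $d_j\le2me^{\alpha d_j/2}$. For the rate, we sum convexity inequalities with exponential weights, in the spirit of [13].

**Setup.** Rescale so that $L=1$, $x^*=0$ and $f^*=0$. Put $\gamma=\eta P$. We will choose $A$ first and then $\delta\le A^{-2}$. Until then, constants depend on neither. The hypotheses give

$$\gamma\le\delta m,\qquad(\gamma p)^2\le\delta,\qquad\ell/\sqrt P\le\alpha\le p\le\tfrac12,\qquad\mu m^2\le1. \tag{6}$$

Fix $T$ and $0<\theta\le\alpha/4$. Let $w_t=e^{\theta t}$ and $W=\sum_{t=1}^Tw_t$. All sequences below vanish at slots $k\le0$, and

$$\langle y,z\rangle=\frac1P\sum_{t=1}^Tw_t\sum_j\mathbb E\,y_{t,j}\cdot z_{t,j},\qquad\|y\|^2=\langle y,y\rangle.$$

Let $S$ delay a sequence by one slot. Define

$$B=S^P,\qquad D_s=1-S^s,\qquad\Sigma_s=1+S+\cdots+S^{s-1}.$$

A delay of at most $P$ slots has norm at most $e^{\theta/2}\le\rho$, so $\|\Sigma_s\|\le2s$. The matrices $E_s$ act on each block, and we write $\bar y=E_Py$.

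An operator given by a matrix power series in $B$ has norm at most the supremum of the norm of that series on $|\zeta|\le\rho$. To see this, set the input to zero after block $T$, multiply block $t$ by $e^{\theta t/2}$, and use Parseval's identity.

On a dyadic interval of length $2s$, the sequence $(E_s-E_{2s})y$ equals $\pm\frac12$ times the mean of $D_sy$ over the right half. Hence

$$\|(E_s-E_{2s})y\|\le\|D_sy\|,\qquad y-\bar y=\sum_{s<P}(E_s-E_{2s})y. \tag{7}$$

Rename the initial model $x^\circ$, set $x_k=0$ for $k\le0$, and let $g_k=\nabla f(x_k)$. The start-up is carried by the input

$$b_{t,j}=\mathbf 1[t\le d_j]\,\nabla f(x^\circ)-\mathbf 1[(t,j)=(1,0)]\,x^\circ/\eta.$$

Define the block-constant sequences $v$ and $h$, and the mixing error $e$, by

$$v=(1-\alpha)Bv+\alpha\bar g,\qquad h=H(B)\bar g=B^2\big(p\bar g+(1-p)v\big),\qquad e=M(B)g.$$

Then (2) reads $D_1x=-\eta(h+e+b+\xi)$, and therefore

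$$D_sx=-\eta\,\Sigma_s(h+e+b+\xi). \tag{8}$$

By (5), $\|v\|\le2\|g\|$ and $\|(1-B)v\|=\alpha\|\bar g-Bv\|\le C\alpha\|g\|$. Assumption 2 gives $\|\Sigma_s\xi\|^2\le s\sigma^2W$. Finally, let $F_t=\frac1P\sum_j\mathbb Ef(x_{t,j})$ and

$$\Gamma=\max_s\sqrt{P/s}\,\|D_sg\|,\qquad G=\|g\|+\Gamma,\qquad V^2=w_T\mathbb E|v_T|^2,$$

$$\Phi=\sum_{t=1}^Tw_tF_t,\qquad Z=\gamma m\|b\|^2+\eta\gamma\sigma^2W.$$

All of these are finite. By (7), $\|g-\bar g\|\le3\Gamma$.

**Step 1: The mixing error cancels.** We claim that

$$\|\Sigma_se\|\le C\ell\sqrt s\,G. \tag{9}$$

Decompose $g$ by (7) and apply (3) to each piece. Since $\sum_{s'}\beta_{s'}\le C\ell$,

$$\|E_se\|\le\frac{C\beta_P}{\sqrt s}\|g\|+\sum_{s'<P}C\beta_{s'}\sqrt{\frac P{ss'}}\sqrt{\frac{s'}P}\,\Gamma\le\frac{C\ell G}{\sqrt s}.$$

Let $(J_se)_k$ be the sum of $e$ from the start of the dyadic interval of length $s$ containing $k$ up to $k$. This prefix consists of $k$ and, for some scales $s'<s$, the dyadic interval of length $s'$ containing $k-s'$. Therefore

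$$\|J_se\|\le\|e\|+2\sum_{s'<s}s'\|E_{s'}e\|\le C\ell\sqrt s\,G.$$

The identity $\Sigma_s=J_s+S^s(sE_s-J_s)$ now gives (9).

**Step 2: Gradients vary slowly within a block.** We have $\|h-v\|\le Cp\|g\|$ and $\|\Sigma_sv-sv\|\le s\|(1-B)v\|$. Together with (6), (8) and (9), these give

$$D_sx=-\eta sv+y^{(s)},\qquad\sqrt{P/s}\,\|y^{(s)}\|\le C(\gamma pG+\sqrt Z). \tag{10}$$

Cocoercivity of $\nabla f$ gives $\|D_sg\|^2\le\langle D_sg,D_sx\rangle$. By Young's inequality,

$$\|D_sg\|^2\le2\eta s\,|\langle D_sg,v\rangle|+\|y^{(s)}\|^2.$$

Let $a_t$ be $1/P$ times the sum of the last $s$ entries of $g$ in block $t$. Then $\|a\|\le\|g\|$ and $E_PD_sg=(1-B)a$. Summation by parts yields

$$|\langle D_sg,v\rangle|=\big|w_T\mathbb E\,a_T\cdot v_T-\langle Ba,\,v-e^{-\theta}Bv\rangle\big|\le\|g\|\,(V+C\alpha\|g\|).$$

Consequently $\Gamma^2\le2\gamma\|g\|(V+C\alpha\|g\|)+C(\gamma p)^2G^2+CZ$. For small $\delta$, (6) lets us absorb the multiple of $\Gamma^2$ on the right:

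$$\Gamma^2\le C\delta\big(\|g\|^2+m^2V^2\big)+CZ. \tag{11}$$

**Step 3: The energy dissipates.** Smoothness and convexity give

$$f(x_k)-f(x_{k-P})\le g_k\cdot(D_Px)_k-\tfrac12|(D_Pg)_k|^2.$$

We take the weighted sum. The left side is at least $w_TF_T-2\theta\Phi$. Since $g_{k-P}$ is determined before the noise in $(\Sigma_P\xi)_k$,

$$-\eta\langle g,\Sigma_P\xi\rangle=-\eta\langle D_Pg,\Sigma_P\xi\rangle\le\tfrac12\|D_Pg\|^2+\tfrac12Z.$$

Write $P^{-1}\Sigma_P(h+e+b)=(1-p)v+pg+z$. Then

$$w_TF_T+\gamma\langle g,(1-p)v+pg+z\rangle\le2\theta\Phi+Z. \tag{12}$$

At each slot, $P^{-1}\Sigma_Ph$ is a convex combination of $h$ and $Bh$. For $n=2,3$, we have $\|B^nv-v\|\le C\alpha\|g\|$ and $\|B^n\bar g-g\|\le C\Gamma$. Also $\|\Sigma_Pe\|/P\le C\alpha G$, by (6) and (9). Hence

$$\|z\|\le C_0\big(\alpha\|g\|+p\Gamma+\|b\|\big)$$

for an absolute constant $C_0\ge1$. Set $A=4C_0$, so that $C_0\alpha=p/4$. Young's inequality gives

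$$\langle g,pg+z\rangle\ge\tfrac p2\|g\|^2-Cp\Gamma^2-Cm\|b\|^2.$$

Next, $\bar g_t=v_t+(m-1)(v_t-v_{t-1})$ and $2v_t\cdot(v_t-v_{t-1})\ge|v_t|^2-|v_{t-1}|^2$. Thus

$$\langle g,v\rangle\ge\|v\|^2+\tfrac{m-1}2\big(V^2-2\theta\|v\|^2\big)\ge\tfrac34\|v\|^2+\tfrac m4V^2.$$

By (11), $\gamma p\Gamma^2\le C\delta\gamma p\|g\|^2+C\delta A\gamma mV^2+CZ$. Fix $\delta$ small enough that the first two terms are absorbed in (12). We obtain

$$U:=w_TF_T+\gamma\big(\|v\|^2+mV^2+\alpha\|g\|^2\big)\le C(\theta\Phi+Z). \tag{13}$$

From here on, $A$ and $\delta$ are absolute constants.

**Step 4: The dissipation controls the loss.** Let $X=\|x-B\bar x\|$. By (7), (10) and (11),

$$X\le2\sum_s\|D_sx\|\le C\big(\gamma\|v\|+\gamma\alpha G+\sqrt Z\big)\le C\big(\sqrt{\gamma U}+\sqrt Z\big).$$

Strong convexity gives

$$\Phi+\tfrac\mu2\|x\|^2\le\langle g,x\rangle\le\|g\|X+\langle\bar g,B\bar x\rangle.$$

In the last term, substitute $\bar g=Bv+m(1-B)v$ and

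$$(v_t-v_{t-1})\cdot\bar x_{t-1}=(v_t\cdot\bar x_t-v_{t-1}\cdot\bar x_{t-1})-v_t\cdot(\bar x_t-\bar x_{t-1}).$$

We have $\|(1-B)\bar x\|\le X$, $m\theta\le1/4$ and $\mathbb E|\bar x_T|^2\le2F_T/\mu$. Summing with the weights therefore gives

$$\Phi+\tfrac\mu2\|x\|^2\le(\|g\|+m\|v\|)X+3\|v\|\|x\|+mV\sqrt{2w_TF_T/\mu}.$$

Absorb $\|x\|$ by Young's inequality, and bound the remaining terms using the definition of $U$:

$$\Phi\le C\Big[mU+m\sqrt{UZ/\gamma}+\frac U{\gamma\mu}+U\sqrt{\frac m{\gamma\mu}}\Big].$$

By (6), $\gamma\mu m\le1$ and $\mu m\sqrt\gamma\le1$. Hence $\gamma\mu\Phi\le C(U+Z)$.

**Conclusion.** No constant above depends on $\theta$. Choose $\theta=c\gamma\mu$ with $c\le1/4$ small, which is allowed because $\gamma\mu\le\alpha$. Then (13) gives $U\le CZ$. Since $W/w_T\le2/\theta$,

$$F_T\le Ce^{-\theta T}\gamma m\|b\|^2+C\eta\sigma^2/\mu.$$

Lemma 1 gives $\sum_jd_je^{\theta d_j}\le CmP$, so $\|b\|^2\le C|x^\circ|^2(m+1/(\eta\gamma))$. Using $\gamma\le m$, $\eta\le m/P$ and $m^2\le P$, we get $\gamma m\|b\|^2\le CP|x^\circ|^2/\eta$. Undoing the rescaling gives (4). ∎

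## Appendix C: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Take $L=1$ and $f^*=0$. Let $u_k=\nabla f(x_{r(k)})$ for $k\ge1$, and $u_k=0$ otherwise. Smoothness gives

$$f(x_k)-f(x_{k-1})\le-\tfrac\eta2|\nabla f(x_{k-1})|^2-\tfrac{\eta(1-\eta)}2|u_k|^2+\tfrac\eta2|\nabla f(x_{k-1})-u_k|^2.$$

Using $|\nabla f|^2\ge2\mu f$ and the Lipschitz bound on $\nabla f$,

$$f(x_k)\le(1-\eta\mu)f(x_{k-1})-\tfrac{3\eta}8|u_k|^2+\tfrac{\eta^3\tau}2\sum_{k-\tau<l<k}|u_l|^2.$$

Multiply by $(1-\eta\mu)^{-k}$ and sum over $k\le K$. Since $(1-\eta\mu)^{-\tau}\le2$ and $\eta^3\tau^2=\eta/16$, the terms in $u$ have a nonpositive sum. Thus $f(x_K)\le(1-\eta\mu)^Kf(x_0)$, and $\mathcal T\le2/(\eta\mu)$. ∎

**Proof of Lemma 3.** For $f(x)=\lambda x^2/2$, we have $x_k=q_k(\eta\lambda)x_0$, where

$$q_0=1,\qquad q_k(z)=q_{k-1}(z)-z\,q_{r(k)}(z). \tag{14}$$

So $\mathrm{err}(K)\ge q^*:=\max_{[\eta\mu,\eta L]}|q_K|$. By induction, $q_K(0)=1$, $|q_K(z)|\le e^{K|z|}$ on $\mathbb C$, and $\deg q_K\le n$. The last bound uses feasibility.

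*Part 1.* Consider the disc $|z|<4\eta\mu$ with the slit $[\eta\mu,2\eta\mu]$ removed. The harmonic measure $\omega$ of the slit, seen from $0$, is a positive absolute constant. Since $\log|q_K|$ is subharmonic, the two-constants theorem [14] gives $0\le\omega\log q^*+(1-\omega)4\eta\mu K$.

*Part 2.* A polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ is bounded at $-u\le0$ by the Chebyshev value $T_n(1+2u)\le e^{2n\sqrt u}$. Hence, for $y\ge0$,

$$|q_K(-y)|\le q^*\exp\Big(2n\sqrt{\frac y{\eta(L-\mu)}}+\frac{2n}{\sqrt{\kappa-1}}\Big). \tag{15}$$

Take $y=0$.

*Part 3.* The numbers $a_k=q_k(-1/N)$ are positive and nondecreasing. Among the slots $l=k+1,\ldots,k+2N$, at most $N$ have $r(l)\le k$. Each of the others adds at least $a_k/N$, so $a_{k+2N}\ge2a_k$ and $a_K\ge2^{K/(2N)-1}$.

With $y=1/N$, the first term in the exponent of (15) is at most $n\tau/(4N)\le K/(4N)+1/4$. The claim follows from $\frac12\ln2-\frac14>0.09$ and $\frac12e^{-1/4}>\frac13$. ∎

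## Appendix D: Proof of Theorem 2

We prescribe a trajectory that does not converge and then fit a loss to it, a strategy used for heavy-ball cycles in [15]. Here we perturb all gradients that will be applied at nearby times in a common direction. The resulting excursions keep the iterates far enough apart to make room for the perturbations.

**The trajectory.** Take $L=1$, and choose $\lambda\in[1/2,3/4]$ with $\eta\lambda$ transcendental. The polynomials (14) have integer coefficients, with $q_k(0)=1$ and $q_k'(0)=-k$. So the numbers $q_k(\eta\lambda)$ are distinct and nonzero.

Let $K_0$ be the last slot with $r(k)=0$. The map $r$ is injective where it is positive, so $r(k)\to\infty$. Put $n=\lceil\tau/2\rceil$ and $t_\nu=K_0+(\nu-1)n$. For $\nu\ge1$, *window* $\nu$ consists of the slots $t_\nu+1,\ldots,t_\nu+n$.

Let $u_0,u_1,\ldots$ be orthonormal, and let $a>0$. Set $z_l=-au_\nu$ if $l=r(k)$ for some $k$ in window $\nu$, and $z_l=0$ otherwise. Define

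$$x_0=u_0,\qquad x_k=x_{k-1}-\eta\big(\lambda x_{r(k)}+z_{r(k)}\big).$$

Then $x_k\cdot u_0=q_k(\eta\lambda)$, whatever $a$ is. The coordinate $y_\nu(k)=x_k\cdot u_\nu$ vanishes for $k\le t_\nu$. For $t_\nu<k\le t_\nu+\tau$, feasibility gives $r(k)\le t_\nu$, and so $y_\nu(k)=\eta a\min\{k-t_\nu,n\}$.

For $l\ge K_0+n$, let $\nu(l)$ be the last window that ends by slot $l$. Writing $\nu=\nu(l)$, we have $t_\nu+n\le l\le t_\nu+2n-1\le t_\nu+\tau$. Hence

$$y_\nu(l)=\eta an,\qquad y_\nu(k)\ge0\ \text{ for }k\le l,\qquad y_\nu(k)=0\ \text{ for }k\le l-\tau. \tag{16}$$

**Separation.** Choose $K_1\ge K_0+n$ such that $r(l)\ge K_0+n$ for all $l>K_1$. Let $l>K_1$ and $0\le k<l$. By (16), $|x_l|\ge\eta an$. If $l-k\ge\tau$, then also $|x_l-x_k|\ge\eta an$.

If $l-k<\tau$, let $r^*=\max_{k<i\le l}r(i)$, so that $K_0+n\le r^*\le l-\tau<k$. Window $\nu=\nu(r^*)$ ends before slot $k$, so $z_{r(i)}\cdot u_\nu=0$ for $k<i\le l$. Applying (16) at $r^*$ gives

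$$(x_k-x_l)\cdot u_\nu=\eta\lambda\sum_{k<i\le l}y_\nu(r(i))\ge\eta^2\lambda an.$$

Suppose that $\eta\ge C_1/\sqrt\tau$ with $C_1\ge2$. Then both $\eta n$ and $\eta^2\lambda n$ are at least $C_1/2$. The finitely many points $0,x_0,\ldots,x_{K_1}$ have distinct $u_0$-coordinates that do not depend on $a$. So for a small enough $a$, all the points $0,x_0,x_1,\ldots$ are at mutual distance at least $C_1a/2$.

**The loss.** Fix a smooth function $\varphi$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put $R=C_1a/4$. For $K>K_1$, define on the span of $x_0,\ldots,x_K,z_1,\ldots,z_K$

$$f(x)=\frac\lambda2|x|^2+\sum_{l=1}^K\big(z_l\cdot(x-x_l)\big)\,\varphi\Big(\frac{|x-x_l|^2}{R^2}\Big).$$

The summands have disjoint supports, which avoid $0$ and $x_0$. Each has Hessian norm at most $Ca/R=4C/C_1$, in any dimension. Choose $C_1$ so that this is at most $1/4$. Then the eigenvalues of $\nabla^2f$ lie in $[1/4,1]$, so Assumption 1 holds with $x^*=0$.

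Moreover, $\nabla f(x_l)=\lambda x_l+z_l$ for $0\le l\le K$, so the iteration (2) produces exactly $x_0,\ldots,x_K$. Therefore $\mathrm{err}(K)\ge|x_K|\ge\eta an$ for every $K>K_1$, and $a$ does not depend on $K$. ∎
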